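\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\average}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\lB}{\boldsymbol\lambda}
\newcommand{\sB}{\boldsymbol\sigma}
\newcommand{\Cal}{\mathcal C}
\newcommand{\Pcl}{\mathcal P}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\ed}{\mathrm{ed}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Optimal transmission conditions]{Optimal transmission conditions
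for Schwarz methods with hybridizable discretizations: a convex
formulation and sharp iteration counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimized Schwarz methods (OSM) are defined by an optimization problem:
among all transmission conditions of a given form, find the fastest one.
We reduce this problem, up to a universal factor, to linear matrix
inequalities. Consider any symmetric positive definite (s.p.d.)
hybridized discretization with semidefinite subdomain forms, any
partition, and any s.p.d.\ transmission operator $P$. If the iterates may
be averaged, the number of iterations needed to halve the error in the
natural norm of the Robin data lies between $\nu/2$ and $10\nu$, where
$\nu$ is the best constant in three inequalities that are linear in $P$.
Among block-diagonal conditions, two-sided or nonsymmetric ones can gain
at most their transient growth times a logarithmic factor. We then solve
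the optimization problem, up to constants, for a hybridizable
discontinuous Galerkin method on two-dimensional quasi-uniform meshes with
shape-regular convex subdomains of diameter $H$ and time-steps
$H^2\le\tau\le1$. The best dependence on the polynomial degree $k$ is
$\sqrt k$ for variable Robin parameters and logarithmic for edgewise
operators. In the same measure, no s.p.d.\ operator with a bounded stencil
improves on the mesh exponent $1/4$ of second-order conditions. The lower
bounds do not cover Krylov acceleration.
\end{abstract}

\maketitle

\section{Introduction}

A backward Euler step of length $\tau$ for the heat equation leads to
\begin{equation}\label{eq:pde}
  (\eta-\Delta)u=f\quad\text{in }\Omega,\qquad
  u=0\quad\text{on }\partial\Omega,\qquad \eta=\tau^{-1}.
\end{equation}
If \eqref{eq:pde} is discretized by the hybridizable interior penalty
(IPH) method, every interface unknown belongs to exactly two subdomains.
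The Robin iteration of Lions \cite{lions} can then be used without special
rules at cross-points. Gander and Hajian analyzed it for two subdomains in
\cite{gh15} and for many subdomains in \cite{gh18}. Let $h$ be the mesh
size, $k$ the polynomial degree, $H$ the subdomain diameter, and
$\ell:=\tau/H$. They showed, for $\tau$ of order $1$, $H$ or $H^2$, that
$O(k\sqrt{\ell/h})$ iterations halve the error if the constant Robin
parameter is well chosen.

A constant parameter is only the simplest choice. The parameter may vary
along the interface, or be replaced by a matrix on each edge, a tangential
differential operator or a nonlocal operator. Finding the best member of
such a class is the problem that gives OSM its name. It has been solved in
many situations where Fourier analysis diagonalizes the iteration; see
\cite{japhet,g06}. For general geometries there are estimates for
particular conditions \cite{qinxu,lui,loisel}, general upper bounds in
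terms of an inf-sup constant \cite{cp,pechstein}, and numerical procedures
based on probing \cite{gmv}. In optimization, Giselsson and Boyd \cite{gb}
choose the metric of the Douglas--Rachford method by minimizing an upper
bound, which is tight over a class of problems but not for each problem.
Minimizing an upper bound does not tell us how far the result is from the
best condition in the class.

We answer this question here. Our first result, Theorem \ref{thm:main},
determines the iteration count of every s.p.d.\ transmission operator $P$
within a factor $20$, by three matrix inequalities that are linear in $P$.
It only requires semidefinite subdomain matrices and a definite global
matrix. Hence the optimization over any linear space of operators reduces
to semidefinite programming, whatever the mesh, coefficients and
partition. Theorem \ref{thm:twosided} shows that the value of this program
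also limits two-sided and nonsymmetric block-diagonal conditions, once
their transient growth is counted.

In Theorem \ref{thm:rates} we compute the value, up to constants, for IPH
in two dimensions, with quasi-uniform meshes, shape-regular convex
subdomains and $H^2\le\tau\le1$. With $L_k:=1+\log k$ and
$L:=1+\log(kH/h)$ the result is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|}
\hline
Class of s.p.d.\ transmission operators & Best iteration count\\
\hline
Robin parameter varying from point to point & $\sqrt{k\ell/h}$\\
Any matrix on each mesh edge & $\sqrt{L_k\ell/h}+L_k$\\
Any operator of range $r\ge h$ on each subdomain side &
 $(\ell/r)^{1/4}+L+\sqrt{L\ell/H}$\\
Any operator on each subdomain side & $L+\sqrt{L\ell/H}$\\
\hline
\end{tabular}
\end{center}
Each entry is a lower bound for the whole class and is attained by an
explicit operator. The first two classes have the same edge-block sparsity
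as the method of \cite{gh18}, and they reduce its factor $k$ to $\sqrt k$
and to a logarithm. The exponent $1/4$ is familiar from second-order
conditions \cite{g06,lui}; the third line shows that neither higher order
nor variable coefficients can improve it. We are not aware of earlier
lower bounds for these classes on general meshes.

Several of our tools are borrowed. Inverting the interface operator
through Cauchy data is an idea from the work of Claeys and Parolin
\cite{cp,claeys}. Restarted averaging is used in the same way in linear
programming \cite{ahll}. Minimizing a scaled matrix norm by matrix
inequalities is standard in control theory \cite{befb}. The polynomial
estimates and logarithmic test functions come from substructuring theory
\cite{bcmp,bs,tw}, where polylogarithmic bounds for hybrid methods are
also known \cite{sl}.

Our iteration count refers to the operator norm of a fixed iteration with
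averaging (Definition \ref{def:count}). The lower bounds therefore make no
claim about spectral radii, Krylov acceleration, or parameters that change
during the iteration as in \cite{gg}.

Section \ref{sec:iph} fixes the discretization. Section \ref{sec:osm}
contains the general theory and Section \ref{sec:rates} the sharp counts.
The technical estimates are collected in Appendix \ref{sec:app}.

\section{The IPH method}\label{sec:iph}

\subsection{Notation and domain decomposition setting}
Let $\mathcal T_h$ be a conforming, shape-regular and quasi-uniform
triangulation of a polygon $\Omega$, with largest element diameter $h$.
The non-overlapping subdomains $\Omega_i$ are unions of elements. The
edges shared by $\Omega_i$ and $\Omega_j$ form $\Gamma_{ij}$, and we set
$\Gamma_i:=\bigcup_j\Gamma_{ij}$ and $\Gamma:=\bigcup_i\Gamma_i$. The
space $V_{h,i}$ consists of the discontinuous piecewise polynomials of
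degree at most $k\ge1$ on $\Omega_i$. The space $\Lambda_h$ is the
corresponding space on the edges of $\Gamma$. We identify its elements
with their coefficient vectors in an edgewise basis.

For a symmetric matrix $X$ we write $X[v]:=v^\top Xv$, and inequalities
between symmetric matrices refer to these quadratic forms. The symbols
$\lesssim$ and $\simeq$ hide constants that depend only on $\Omega$, on
the shape and quasi-uniformity constants of the mesh and the subdomains,
and on the number $\alpha$ below.

\subsection{Hybridizable formulation}
Let $\mu=\alpha k^2/h$, let $\mathcal E_i^0$ be the interior edges of
$\Omega_i$, and let $\jump{\cdot}$ and $\average{\cdot}$ be the usual
jump and average. Gradients are taken elementwise. With $\lambda=0$ on
$\partial\Omega$, the contribution of $\Omega_i$ to the IPH energy is
\begin{align*}
 \mathcal A_i(u,\lambda):={}&\int_{\Omega_i}\big(\eta u^2+|\nabla u|^2\big)
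 +\int_{\mathcal E_i^0}\Big(\frac\mu2|\jump u|^2
   -2\average{\nabla u}\cdot\jump u-\frac1{2\mu}\jump{\nabla u}^2\Big)\\
 &+\int_{\partial\Omega_i}\Big(\mu(u-\lambda)^2
   -2\frac{\partial u}{\partial n_i}(u-\lambda)\Big).
\end{align*}
We fix $\alpha$ large enough. Then the inverse trace inequality gives the
standard equivalence (see \cite{gh15,gh18})
\begin{equation}\label{eq:coercive}
 \mathcal A_i(u,\lambda)\simeq \eta\norm u_{\Omega_i}^2
 +\norm{\nabla u}_{\Omega_i}^2+\mu\norm{\jump u}_{\mathcal E_i^0}^2
 +\mu\norm{u-\lambda}_{\partial\Omega_i}^2 .
\end{equation}
The IPH solution minimizes
$\sum_i\big(\mathcal A_i(u_i,\lambda)-2\int_{\Omega_i}fu_i\big)$ over
$u_i\in V_{h,i}$ and $\lambda\in\Lambda_h$.

\subsection{Schur complement and matrix formulation}
The Schur complement of $\Omega_i$ is
$D_i[\lambda]:=\min_{u\in V_{h,i}}\mathcal A_i(u,\lambda)$. On each
$\Gamma_{ij}$ we label one of the two subdomains by $+$ and the other by
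$-$. A double-valued trace is then a pair
$\lB=(\lambda_+,\lambda_-)\in\Lambda_h^2$, and the direct sum of the $D_i$
is a matrix $D$ on $\Lambda_h^2$. The fluxes are
$\sB=(\sigma_+,\sigma_-)=D\lB-\boldsymbol b$, where $\boldsymbol b$ is the
condensed load, and the discrete problem reads
\begin{equation}\label{eq:problem}
  \lambda_+=\lambda_-,\qquad \sigma_++\sigma_-=0 .
\end{equation}
The global Schur complement is $S[\varphi]:=D[(\varphi,\varphi)]$. All of
Section \ref{sec:osm} uses only the property
\begin{equation}\label{eq:A}
  D=D^\top\ge0\qquad\text{and}\qquad S>0 .
\end{equation}
It thus applies to any hybridized discretization with this property, in
any dimension, also with variable coefficients, graded meshes, or $\eta=0$
and floating subdomains.

Write $\lambda_\pm=m\pm w/2$, so that $m$ is the mean and $w$ the jump.
Completing the square in $m$ defines a matrix $K$ and a symmetric matrix
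$W\ge0$ by
\begin{equation}\label{eq:square}
  D[\lB]=S[m-Kw]+W[w].
\end{equation}
Thus $W[w]$ is the least energy of a trace with jump $w$, and $Kw$ is the
mean of the minimizer. For $\sB=D\lB$ put $y:=\sigma_++\sigma_-$ and
$s:=(\sigma_+-\sigma_-)/2$. Differentiating \eqref{eq:square} in $m$ and
$w$ gives $y=S(m-Kw)$ and $s=Ww-K^\top y$. Hence $\lB\mapsto(w,y)$ is a
bijection, and
\begin{equation}\label{eq:calderon}
 \begin{pmatrix}m\\ s\end{pmatrix}=\Cal\begin{pmatrix}w\\ y\end{pmatrix},
 \qquad
 \Cal:=\begin{pmatrix}K&S^{-1}\\ W&-K^\top\end{pmatrix}.
\end{equation}
The matrix $\Cal$ is a discrete Calder\'on operator of the interface. We
also need
\[
 \Pi:=\begin{pmatrix}0&I\\ I&0\end{pmatrix},\qquad
 \Sigma:=\begin{pmatrix}I&0\\ 0&-I\end{pmatrix}.
\]

\section{Optimized Schwarz methods with general transmission conditions}
\label{sec:osm}

\subsection{Definition of OSM}
A \emph{transmission operator} is an s.p.d.\ matrix $P$ on $\Lambda_h$.

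\begin{algorithm}\label{algo}
Choose Robin data $g^{(0)}\in\Lambda_h^2$. For $n=0,1,\dots$ compute $\lB$
and $\sB=D\lB-\boldsymbol b$ from the first of the following equations,
and the new data from the second:
\[
  \sigma_\pm+P\lambda_\pm=g^{(n)}_\pm,\qquad\qquad
  g^{(n+1)}_\pm:=-\sigma_\mp+P\lambda_\mp .
\]
\end{algorithm}

If $P$ does not couple different $\Gamma_{ij}$, the first equation splits
into independent subdomain problems. The fixed point corresponds to
\eqref{eq:problem}. With $\mathbf P:=\diag(P,P)$, the error in $g^{(n)}$
is multiplied in each step by
\[
  T:=\Pi(\mathbf P-D)(\mathbf P+D)^{-1},
  \qquad\text{and we measure it by}\quad
  \norm g^2:=\mathbf P^{-1}[g].
\]
For $g=(\mathbf P+D)\lB$, expanding the squares gives Lions' identity
$\norm g^2-\norm{Tg}^2=4D[\lB]$. So $\norm T\le1$, and $\norm g$ controls
the energy of the error.

\begin{example}
If $P$ is $(2\gamma-1)\mu$ times the interface mass matrix, then Algorithm
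\ref{algo} is the method of \cite{gh18} with parameter $\gamma$, and
$\norm{\cdot}$ is a multiple of the norm $\norm{\mathcal R(\cdot)}$ used
there.
\end{example}

\begin{definition}[Iteration count]\label{def:count}
An \emph{average of degree $n$} is a polynomial $q(z)=\sum_{j=0}^nc_jz^j$
with $c_j\ge0$ and $q(1)=1$. The \emph{iteration count} $N(P)$ is the
least $n$ such that $\norm{q(T)}\le\frac12$ for some average of degree
$n$.
\end{definition}

Averages include the plain iteration, $q(z)=z^n$, and relaxation with any
sequence of factors in $[0,1]$. By restarting, the error is reduced by a
factor $\varepsilon$ in $N(P)\lceil\log_2(1/\varepsilon)\rceil$
iterations. GMRES in the same inner product halves the residual in at most
$N(P)$ steps. We ask three questions.
\begin{enumerate}
\item Which properties of $P$ determine $N(P)$, and how can it be
  minimized?
\item What can be gained from conditions that are nonsymmetric or differ
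  on the two sides?
\item How does the minimum depend on $h$, $k$, $H$ and $\tau$?
\end{enumerate}
They are answered in Sections \ref{sec:analysis}, \ref{sec:twosided} and
\ref{sec:rates}.

\subsection{Analysis of OSM}\label{sec:analysis}

\begin{theorem}[Characterization of the iteration count]\label{thm:main}
Assume \eqref{eq:A} and let $P$ be s.p.d. Let $\nu(P)$ be the smallest
number $\nu\ge1$ such that
\begin{equation}\label{eq:lmi}
   P\le\nu S,\qquad W\le\nu P,\qquad K^\top PK\le\nu^2P .
\end{equation}
Then
\[
  \tfrac12\,\nu(P)\le N(P)\le10\,\nu(P).
\]
The arithmetic mean of $g^{(0)},\dots,g^{(n)}$ halves the error as soon as
$n\ge8\nu(P)+1$.
\end{theorem}

The iteration matrix depends on $P$ in a nonlinear way, but $S$, $W$ and
$K$ do not depend on $P$ at all. This gives

\begin{corollary}[Convex formulation]\label{cor:convex}
Assume \eqref{eq:A} and let $\Pcl$ be a nonempty convex set of s.p.d.\
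matrices. Then the sets $\{P\in\Pcl:\nu(P)\le t\}$ are convex. If
$P^*\in\Pcl$ satisfies $\nu(P^*)\le(1+\varepsilon)\inf_{\Pcl}\nu$ with
$\varepsilon>0$, then
\[
  N(P^*)\le20(1+\varepsilon)\min_{P\in\Pcl}N(P).
\]
If $\Pcl$ consists of the s.p.d.\ elements of a linear space, such a $P^*$
is found by bisection in $t$, each step being a semidefinite feasibility
problem.
\end{corollary}

The linear space may prescribe one Robin parameter per edge, the
coefficients of a tangential differential operator, or a sparsity pattern.
The proof of the theorem rests on the following identity, in which $P$
appears only through a change of basis.

\begin{lemma}\label{lem:identity}
The matrix $I-T$ is invertible, and $R:=(I-T)^{-1}$ satisfies
\begin{equation}\label{eq:identity}
  R-\tfrac12I=\tfrac12(I+T)R=B\,\Cal B^{-1}\Sigma,\qquad
  B:=\begin{pmatrix}P&I\\ P&-I\end{pmatrix}.
\end{equation}
\end{lemma}

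\begin{proof}
Let $\sB=D\lB$ and $g_\pm=\sigma_\pm+P\lambda_\pm$, so that
$(Tg)_\pm=-\sigma_\mp+P\lambda_\mp$. Subtracting and adding, we get
$(g-Tg)_\pm=y\pm Pw$ and $(g+Tg)_\pm=2(Pm\pm s)$. By \eqref{eq:calderon}
this means
\begin{equation}\label{eq:twolines}
  (I-T)g=\Sigma B\begin{pmatrix}w\\ y\end{pmatrix},\qquad
  (I+T)g=2B\,\Cal\begin{pmatrix}w\\ y\end{pmatrix}.
\end{equation}
The maps $\lB\mapsto g$, $\lB\mapsto(w,y)$ and $B$ are bijective, so $I-T$
is invertible. Eliminating $(w,y)$ gives \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The matrix $\Sigma$ is an isometry, and
$\norm{B(w,y)}^2=2(P[w]+P^{-1}[y])$. By Lemma \ref{lem:identity},
$\norm{R-\frac12I}$ is therefore the Euclidean norm of
\[
 \begin{pmatrix}
  P^{1/2}KP^{-1/2}&P^{1/2}S^{-1}P^{1/2}\\
  P^{-1/2}WP^{-1/2}&-(P^{1/2}KP^{-1/2})^\top
 \end{pmatrix}.
\]
Let $\nu_0$ be the largest norm of the four blocks, so that
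$\nu:=\nu(P)=\max(1,\nu_0)$. Splitting the matrix into its diagonal and
off-diagonal parts shows $\nu_0\le\norm{R-\frac12I}\le2\nu_0$. Since
$\norm T\le1$, the first equality in \eqref{eq:identity} gives
$\norm{R-\frac12I}\le\norm R$. Hence
\begin{equation}\label{eq:R}
  \nu_0\le\norm R\le2\nu+\tfrac12 .
\end{equation}

Suppose that $\norm{q(T)}\le\frac12$ for an average of degree $n$. Then
$n\ge1$, and
\begin{equation}\label{eq:neumann}
  R=(I-q(T))^{-1}\sum_{j=1}^nc_j\,(I+T+\dots+T^{j-1}).
\end{equation}
So $\norm R\le2n$, and \eqref{eq:R} yields $n\ge\nu/2$. Conversely,
\[
  \Big\Vert\frac1{n+1}\sum_{j=0}^nT^j\Big\Vert
  =\frac{\norm{(I-T^{n+1})R}}{n+1}\le\frac{4\nu+1}{n+1},
\]
which is at most $\frac12$ for $n\ge8\nu+1$. The least such integer is at
most $8\nu+2\le10\nu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
For $t\ge1$, the condition $\nu(P)\le t$ is \eqref{eq:lmi} with $\nu=t$, a
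system of linear matrix inequalities in $P$. Moreover
$N(P^*)\le10\nu(P^*)\le10(1+\varepsilon)\nu(P)\le20(1+\varepsilon)N(P)$
for every $P\in\Pcl$.
\end{proof}

\begin{remark}\label{rem:K}
The first two inequalities in \eqref{eq:lmi} correspond to the lowest and
highest frequency of a Fourier analysis. The third is void for two
mirror-symmetric subdomains, where $K=0$, but it cannot be dropped in
general. On $\Lambda_h=\mathbb R^2$ take
$D[\lB]=(v_+\cdot\lambda_+)^2+(v_-\cdot\lambda_-)^2$ with
$v_\pm=(1,\pm\epsilon)$, $\epsilon>0$. Then $W=0$ and
$Kw=-\frac12(\epsilon w_2,w_1/\epsilon)$. For $P=pI$ with $p$ small, the
first two inequalities hold with $\nu=1$, whereas
$\nu(P)\ge1/(2\epsilon)$.
\end{remark}

\subsection{Two-sided and nonsymmetric conditions}\label{sec:twosided}
Fix a partition of the interface unknowns into groups, for example into
mesh edges. Call a matrix on $\Lambda_h$ or $\Lambda_h^2$ \emph{local} if
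it does not couple different groups. Let $P_\pm$ and $A_\pm$ be arbitrary
real local matrices, and replace Algorithm \ref{algo} by
\begin{equation}\label{eq:general}
  A_\pm\sigma_\pm+P_\pm\lambda_\pm=g_\pm^{(n)},\qquad
  g_\pm^{(n+1)}:=-A_\pm\sigma_\mp+P_\pm\lambda_\mp .
\end{equation}
This includes two-sided Robin and Dirichlet--Neumann conditions. We assume
that the first equation is uniquely solvable, and that
\[
  B:=\begin{pmatrix}P_+&A_+\\ P_-&-A_-\end{pmatrix}
\]
is invertible, so that fixed points solve \eqref{eq:problem}. In this
subsection $T$ is the iteration matrix of \eqref{eq:general} and norms are
Euclidean. The conditions on each side may be multiplied by any invertible
local matrix, so this covers every local weighting of $g_+$ and $g_-$. Let
$\chi$ be the condition number of the symmetric matrix $B\Pi B^\top$; it
is at most the square of the condition number of $B$.

\begin{theorem}[Reduction to s.p.d.\ conditions]\label{thm:twosided}
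Assume \eqref{eq:A}. Suppose that the iteration \eqref{eq:general}
satisfies $\norm{q(T)}\le\frac12$ for an average of degree $n$, and that
$\norm{T^j}\le M$ for $0\le j<n$. Then there is a local s.p.d.\ matrix $P$
for which Algorithm \ref{algo} has the count
\[
  N(P)\le125\,(1+\log_4\chi)\,Mn .
\]
\end{theorem}

For two constant Robin parameters $p_\pm>0$, written in an
$L^2$-orthonormal basis and scaled by $p_\pm^{-1/2}$, one has $\chi=1$.
Their better convergence factor \cite{g06} is thus paid for by transient
growth in this norm.

\begin{proof}
The identities \eqref{eq:twolines} hold with the present $B$, by the same
computation. So $X:=B\,\Cal B^{-1}$ equals $(R-\frac12I)\Sigma$, and
\eqref{eq:neumann} gives $\norm X\le2Mn+\frac12\le\frac52Mn$.

\emph{Step 1: use of positivity.}
Put $Y:=(B\Pi B^\top)^{-1}$, $U:=(Y^2)^{1/2}$ and
$Z:=U^{-1/2}YXU^{-1/2}$. We have $YX=B^{-\top}\Pi\,\Cal B^{-1}$, and the
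symmetric part of $\Pi\,\Cal$ is $\diag(W,S^{-1})$. Hence $Z+Z^\top\ge0$.
Also $Z=(YU^{-1})\,U^{1/2}XU^{-1/2}$, where $YU^{-1}$ is orthogonal and
commutes with $U$.

Let $u_0$ be the least eigenvalue of $U$, let
$J:=1+\lfloor\log_4\chi\rfloor$, and let $E_a$, $0\le a<J$, be the
spectral projection of $U$ for $[4^au_0,4^{a+1}u_0)$. These projections
sum to $I$, and
\[
  \norm{E_aZE_b}\le2^{a-b+1}\norm X .
\]
The diagonal blocks of $Z+Z^\top$ thus have norm at most $4\norm X$. By
semidefiniteness the same is true of all its blocks. For $a>b$ it follows
that $\norm{E_aZE_b}\le4\norm X+\norm{E_bZE_a}\le5\norm X$. All blocks of
$Z$ are therefore bounded by $5\norm X$, and
$\norm Z\le t:=\frac{25}2JMn$. In terms of the local s.p.d.\ matrix
$G:=B^\top UB$ this reads
\begin{equation}\label{eq:G}
  \Cal^\top G\,\Cal\le t^2G .
\end{equation}

\emph{Step 2: use of symmetry.}
We have $G\Pi G=B^\top UY^{-1}UB=\Pi$, that is, $G^{-1}=\Pi G\Pi$.
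Inequality \eqref{eq:G} is equivalent to
$\Cal G^{-1}\Cal^\top\le t^2G^{-1}$, and \eqref{eq:calderon} shows that
$\Pi\,\Cal^\top\Pi=-\Sigma\,\Cal\,\Sigma$. Combining these three facts, we
find that \eqref{eq:G} also holds for $\Sigma G\Sigma$. It then holds for
$\frac12(G+\Sigma G\Sigma)=:\diag(G_1,G_2)$, and its diagonal blocks give
\begin{equation}\label{eq:G12}
  K^\top G_1K+WG_2W\le t^2G_1,\qquad
  S^{-1}G_1S^{-1}+KG_2K^\top\le t^2G_2 .
\end{equation}

\emph{Step 3: choice of $P$.}
The geometric mean of two s.p.d.\ matrices is
$F\#F':=F^{1/2}(F^{-1/2}F'F^{-1/2})^{1/2}F^{1/2}$. It is the largest
symmetric $V$ with
$\left(\begin{smallmatrix}F&V\\ V&F'\end{smallmatrix}\right)\ge0$, or
equivalently with $V(F')^{-1}V\le F$. It is symmetric in its arguments and
commutes with inversion; see \cite{ando}. The matrix $P:=G_1\#G_2^{-1}$ is
local. By \eqref{eq:G12} and maximality, $W\le tP$ and
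$S^{-1}\le t\,G_2\#G_1^{-1}=tP^{-1}$. Finally, \eqref{eq:G12} gives
$K^\top G_1K\le t^2G_1$ and $K^\top G_2^{-1}K\le t^2G_2^{-1}$, so that
\[
 \begin{pmatrix}t^2G_1&K^\top PK\\ K^\top PK&t^2G_2^{-1}\end{pmatrix}
 \ge\diag(K,K)^\top
 \begin{pmatrix}G_1&P\\ P&G_2^{-1}\end{pmatrix}\diag(K,K)\ge0 .
\]
Hence $K^\top PK\le t^2P$. So $\nu(P)\le t$, and Theorem \ref{thm:main}
gives the claim.
\end{proof}

\section{Sharp counts with respect to mesh size, degree and time-step}
\label{sec:rates}

We now return to IPH and solve the problem of Corollary \ref{cor:convex}
up to constants.

\begin{assumption}\label{ass}
The subdomains are convex polygons that meet side to side. Their diameters
are at most $H$, and their inradii and side lengths are $\gtrsim H$.
Moreover $H\le H_0$, where $H_0$ depends only on $\Omega$, and
$H^2\le\tau\le1$.
\end{assumption}

Each nonempty $\Gamma_{ij}$ is then a segment, which we call a
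\emph{side} and denote by $E$. Mesh edges are denoted by $e$. One triangle
per subdomain is allowed. Recall that $\ell=\tau/H\ge H$, $L_k=1+\log k$
and $L=1+\log(kH/h)$, and put $\delta:=h/k^2$. We consider three classes
of s.p.d.\ matrices.
\begin{itemize}
\item $\Pcl_\pt$ consists of the forms $P[\lambda]=\int_\Gamma p\lambda^2$
  with $0<p\in L^1(\Gamma)$.
\item $\Pcl_\ed$ consists of all $P$ that do not couple different edges.
\item $\Pcl_r$, for $h\le r\le H$, consists of all $P$ that couple two
  edges only if they lie in the same side and their midpoints are at most
  $r$ apart.
\end{itemize}
Thus $\Pcl_\pt\subset\Pcl_\ed\subset\Pcl_r$. An s.p.d.\ tangential
operator on the sides with a bounded stencil lies in $\Pcl_r$ with
$r\simeq h$, whatever its order and coefficients. The class $\Pcl_H$
allows any s.p.d.\ operator on each side.

To describe the optimal operators, let
\[
  |v|_I^2:=\int_I\int_I\frac{(v(x)-v(x'))^2}{|x-x'|^2}\,dx\,dx'
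\]
be the $H^{1/2}$ seminorm on a segment $I$; it is invariant under scaling.
Let $\varpi:=(1-\xi^2)^{-1/2}$ on each edge, where $\xi\in(-1,1)$ is its
affine coordinate. On a side $E$ with $n_E$ consecutive edges, let
$\bar\lambda_j$ be the mean of $\lambda$ on the $j$th edge, let
$\bar\lambda$ be the corresponding step function, and set
\[
  [\lambda]_{E,b}^2:=\sum_{0<j'-j\le b}
     \frac{(\bar\lambda_{j'}-\bar\lambda_j)^2}{(j'-j)^2},\qquad
  \mathcal H_E[\lambda]:=\int_E
     \frac{\bar\lambda(x)^2\,dx}{\dist(x,\partial E)+\delta}.
\]
To each class we attach a form $Q$ in that class and a number $N_*$:
\begin{align*}
 Q_\pt[\lambda]&:=\ell^{-1}\int_\Gamma\varpi\lambda^2,
   & N_\pt&:=\sqrt{k\ell/h},\\
 Q_\ed[\lambda]&:=\ell^{-1}\norm\lambda_\Gamma^2
     +\sum_{e\subset\Gamma}|\lambda|_e^2,
   & N_\ed&:=\sqrt{L_k\ell/h}+L_k,\\
 Q_r[\lambda]&:=Q_\ed[\lambda]+\sum_E\Big([\lambda]_{E,\lfloor r/h\rfloor}^2
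     +\frac{\mathcal H_E[\lambda]}{L(L+\ell/H)}\Big),
   & N_r&:=(\ell/r)^{1/4}+L+\sqrt{L\ell/H}.
\end{align*}
The last term of $Q_r$ increases the Robin parameter near cross-points, an
idea due to Gander and Kwok \cite{gk}.

\begin{theorem}[Optimal iteration counts]\label{thm:rates}
Let Assumption \ref{ass} hold, and let $(\Pcl,Q,N_*)$ be one of the three
triples above. Then
\[
  \min_{P\in\Pcl}N(P)\simeq N_* ,
\]
uniformly in $h$, $k$, $H$, $\tau$ and $r$. The choice $P=N_*Q$ attains
this order without averaging: it gives $\norm T\le1-c/N_*$ with
$c\simeq1$.
\end{theorem}

In particular, $p=\sqrt{k/(h\ell)}\,\varpi$ is a Robin parameter of
optimal order. Its matrix is diagonal in the Chebyshev basis.

The inequalities \eqref{eq:lmi} also handle coefficient jumps, which were
left aside in \cite{gh18}.

\begin{corollary}[Coefficient jumps]\label{cor:jumps}
In the setting of Theorem \ref{thm:rates}, replace $\mathcal A_i$ by
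$a_i\mathcal A_i$ with arbitrary constants $a_i>0$, and replace $\eta$ in
$\mathcal A_i$ by any $\eta_i\in[\tau^{-1},H^{-2}]$. Let $P$ equal
$\min(a_i,a_j)N_*Q$ on $\Gamma_{ij}$. Then $N(P)\lesssim N_*$,
independently of the $a_i$.
\end{corollary}

The proofs use two lemmas, which are proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:equiv}
For each of the three triples and every $\lambda\in\Lambda_h$ supported on
$\Gamma_i$,
\[
  Q[\lambda]\lesssim D_i[\lambda]\lesssim N_*^2\,Q[\lambda].
\]
This remains true if $\eta$ is replaced in $D_i$ by any number in
$[\tau^{-1},H^{-2}]$.
\end{lemma}

\begin{lemma}\label{lem:W}
Let $w\in\Lambda_h$.
\begin{enumerate}
\item[(a)] For any family of disjoint intervals $I$, each contained in a
 side and of length $|I|\gtrsim\delta$,
 \[
   W[w]\gtrsim\sum_I|I|^{-1}\min_{c\in\mathbb R}\norm{w-c}_I^2 .
 \]
\item[(b)] Consider disjoint discs in $\Omega$ with centers $z$ and radius
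 $\varrho$, each of which meets $\Gamma$ in a bounded number of radii.
 Suppose that in each disc $w$ vanishes on all these radii but one, where
 its value at distance $x$ from $z$ is $w_z(x)$. Then
 \[
   W[w]\gtrsim\sum_z\int_0^\varrho\frac{w_z(x)^2}{x+\delta}\,dx .
 \]
\end{enumerate}
\end{lemma}

We apply (b) with a small constant $c$, either at mesh vertices with
$\varrho=ch$ or at cross-points with $\varrho=cH$.

\begin{proof}[Proof of Theorem \ref{thm:rates}]
\emph{Upper bounds.}
Let $P=N_*Q$. By Lemma \ref{lem:equiv}, the eigenvalues $\theta$ of
$\mathbf P^{-1}D$ satisfy $N_*^{-1}\lesssim\theta\lesssim N_*$. Since
$\Pi$ is an isometry,
$\norm T=\max_\theta|1-\theta|/(1+\theta)\le1-c/N_*$.

\emph{Preparation for the lower bounds.}
Let $P\in\Pcl$ and $\nu=\nu(P)$. By Theorem \ref{thm:main} it suffices to
prove $\nu\gtrsim N_*$. The first two inequalities in \eqref{eq:lmi} show
that
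\begin{equation}\label{eq:test}
  P[w]\le P[\varphi]\quad\Longrightarrow\quad W[w]\le\nu^2S[\varphi].
\end{equation}
If $\varphi$ is a continuous piecewise polynomial of degree at most $k$ on
$\Omega$ that vanishes on $\partial\Omega$, then \eqref{eq:coercive} gives
\begin{equation}\label{eq:conf}
  S[\varphi|_\Gamma]\lesssim\norm{\nabla\varphi}_\Omega^2
   +\eta\norm\varphi_\Omega^2 .
\end{equation}
Fix a closed disc $\Omega_0\subset\Omega$. For $H_0$ small it contains
$\simeq H^{-2}$ sides and $\simeq(hH)^{-1}$ edges of $\Gamma$.
Interpolating a fixed cut-off function gives a continuous piecewise linear
$\varphi_0$ with $0\le\varphi_0\le1$ and $|\nabla\varphi_0|\lesssim1$,
equal to $1$ on $\Omega_0$ and to $0$ on $\partial\Omega$. Then
$S[\varphi_0]\lesssim\eta=(\ell H)^{-1}$. We write $\beta_z$ for the hat
function of a mesh vertex $z$.

\emph{The class $\Pcl_\pt$.}
Let $w=\cos(k\arccos\xi)$ on every edge of $\Gamma$ in $\Omega_0$, and
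$w=0$ elsewhere. Then $|w|\le\varphi_0$, so $P[w]\le P[\varphi_0]$. Each
of these edges contains $k$ intervals between consecutive extrema of $w$.
They have length $\gtrsim\delta$, and on each of them both $w\ge\frac12$
and $w\le-\frac12$ hold on a fixed fraction of the length. Lemma
\ref{lem:W}(a) gives $W[w]\gtrsim k/(hH)$, and \eqref{eq:test} gives
$\nu^2\gtrsim k\ell/h$.

\emph{The class $\Pcl_H$.}
Here setting a function to zero on some sides does not increase
$P[\cdot]$. Choose $\gtrsim H^{-2}$ sides in $\Omega_0$ without common
endpoints, and let $w$ be their indicator function. Then
$P[w]\le P[\varphi_0]$, and Lemma \ref{lem:W}(b) gives
$W[w]\gtrsim H^{-2}\log(1+cH/\delta)\simeq H^{-2}L$. Hence
$\nu^2\gtrsim L\ell/H$.

Next fix a side $E$ in $\Omega_0$ and an endpoint $z$ of $E$. We apply
\eqref{eq:test} to two functions $\varphi$, each time with $w=\varphi$ on
$E$ and $w=0$ on the other sides. The first is
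$\varphi=\sum_{j=1}^k\beta_z^j/j$. By \eqref{eq:conf}, Friedrichs'
inequality on the support of $\beta_z$, and $\eta\le h^{-2}$,
\[
  S[\varphi]\lesssim\int_0^1(1-t)\Big(\sum_{j=0}^{k-1}t^j\Big)^2dt
  \le\int_0^1\sum_{j=0}^{k-1}t^j\,dt\le L_k .
\]
Within distance $ch/k$ of $z$ we have $\beta_z^k\ge\frac12$, and so
$\varphi\gtrsim L_k$. Lemma \ref{lem:W}(b) gives
$W[w]\gtrsim L_k^2\log(1+ck)\simeq L_k^3$. Thus $\nu\gtrsim L_k$.

The second function is needed only if $H/h$ is large. It is the piecewise
linear interpolant of $\max\{0,\log(cH/(|x-z|+h))\}$. It satisfies
$S[\varphi]\lesssim\log(H/h)$, because $\eta\le H^{-2}$, and
$\varphi\gtrsim\log(H/h)$ within distance $\sqrt{hH}$ of $z$. So
$W[w]\gtrsim\log^3(H/h)$ and $\nu\gtrsim\log(H/h)$. Altogether,
\begin{equation}\label{eq:cross}
  \nu\gtrsim L+\sqrt{L\ell/H}\qquad\text{for all }P\in\Pcl_H .
\end{equation}

\emph{The class $\Pcl_\ed$.}
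Let $w$ be the indicator function of $\gtrsim(hH)^{-1}$ edges of $\Gamma$
in $\Omega_0$ without common endpoints. Then $P[w]\le P[\varphi_0]$, and
Lemma \ref{lem:W}(b) gives $W[w]\gtrsim L_k/(hH)$. Hence
$\nu^2\gtrsim L_k\ell/h$. The bound $\nu\gtrsim L_k$ follows from
\eqref{eq:cross}.

\emph{The class $\Pcl_r$.}
In view of \eqref{eq:cross} it remains to show $\nu^4\gtrsim\ell/r$. We
may assume that $\ell/r$ is large. We may also assume $\ell r\le H^2$,
since otherwise $\ell/r\le(\ell/H)^2\lesssim\nu^4$. After exchanging the
coordinates if necessary, at least half of the sides in $\Omega_0$ make an
angle of at most $\pi/4$ with the first axis. For real $t$ define
\[
  \varphi_t:=\sum_z\varphi_0(z)\exp(\mathrm itz_1)\,\beta_z,
  \qquad F(t):=P[\varphi_t],
\]
where a quadratic form of a complex function means the sum of its values
on the real and imaginary parts. The function $F$ takes the place of a
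Fourier symbol. We have
\[
  F(t)=\sum_{z,z'}\varphi_0(z)\varphi_0(z')\,
   (\beta_z^\top P\beta_{z'})\cos\big(t(z_1-z_1')\big),
\]
and only terms with $|z-z'|\le r+h\le2r$ occur. So $F$ is even, bounded on
$\mathbb R$, and entire of exponential type at most $2r$.

We first claim that
\begin{equation}\label{eq:Fupper}
  0\le F(t)\le\nu S[\varphi_t]\lesssim\nu H^{-1}(\ell^{-1}+|t|)
  \qquad\text{for all real }t .
\end{equation}
For $|t|\le1/H$, \eqref{eq:conf} gives $S[\varphi_t]\lesssim\eta+t^2$,
which suffices. For $|t|>1/H$, multiply the nodal values of $\varphi_t$ by
$\max\{0,1-\dist(z,\Gamma)/d\}$, where $d:=\max(h,1/|t|)$. The trace on
$\Gamma$ does not change. The new function is bounded by $1$, has gradient
$\lesssim1/d$, and is supported on a set of area $\lesssim d/H$. Hence
$S[\varphi_t]\lesssim\eta+(dH)^{-1}$, and \eqref{eq:Fupper} follows.

We now improve \eqref{eq:Fupper} for small $t$. The function
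$\Phi(t):=(F(t)-F(0))/t$ is odd, bounded on $\mathbb R$, and entire of
type at most $2r$. Let $\Phi^*:=\sup_{\mathbb R}|\Phi|$. Bernstein's
inequality \cite[Chapter 11]{boas} states that
$\sup_{\mathbb R}|\Phi'|\le2r\Phi^*$. Therefore
$|\Phi(t)|\le2r|t|\Phi^*$, which is at most $\Phi^*/2$ for
$|t|\le1/(4r)$. The supremum may thus be taken over $|t|\ge1/(4r)$, where
\eqref{eq:Fupper} and $r\le\ell$ give $\Phi^*\lesssim\nu/H$. We obtain
\begin{equation}\label{eq:Fquad}
  F(t)\le F(0)+2rt^2\Phi^*\lesssim\nu H^{-1}(\ell^{-1}+rt^2).
\end{equation}

Finally take $t=(\ell r)^{-1/2}$. Then $t\ge1/H$, and
$th\le\sqrt{r/\ell}$ is small. The sides selected above contain
$\gtrsim t/H$ disjoint intervals of length $c/t$. On each of them
$\varphi_t=\exp(\mathrm itx_1)+O(th)$, so the mean square distance of
$\varphi_t$ from the constants is $\gtrsim1$. By Lemma \ref{lem:W}(a) and
\eqref{eq:Fquad},
\[
  t/H\lesssim W[\varphi_t]\le\nu F(t)\lesssim\nu^2/(\ell H).
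\]
This is $\nu^2\gtrsim\sqrt{\ell/r}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:jumps}]
The first inequality of Lemma \ref{lem:equiv} gives
\begin{equation}\label{eq:jumps}
  P[\lambda_+]+P[\lambda_-]\lesssim N_*D[\lB]
  \qquad\text{for all }\lB,
\end{equation}
and hence $P\lesssim N_*S$. Given $w$, choose the trace with jump $w$ that
vanishes, on each $\Gamma_{ij}$, in a subdomain with the larger
coefficient. The second inequality of the lemma then gives
$W[w]\lesssim N_*P[w]$. Inserting $\lambda_\pm=Kw\pm w/2$ into
\eqref{eq:jumps} and using \eqref{eq:square}, we get
$P[Kw]\lesssim N_*W[w]\lesssim N_*^2P[w]$. So $\nu(P)\lesssim N_*$, and
Theorem \ref{thm:main} applies.
\end{proof}

\section{Conclusion}

For hybridized discretizations satisfying \eqref{eq:A}, the iteration
count of OSM with averaging is determined, within a universal factor, by
three inequalities that are linear in the transmission operator. This
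makes the choice of transmission conditions a convex feasibility question,
and it yields lower bounds for entire classes. For IPH under Assumption
\ref{ass} we obtained matching upper and lower bounds in the mesh size,
the degree, the subdomain diameter, the time-step and the range of the
operator.

Forming $K$ and $W$ costs at least as much as a direct interface solve. As
a numerical tool, the semidefinite program is therefore suited to
reference configurations, or to matrices that are reused over many
time-steps. We have not tested it numerically. Whether the count under
Krylov acceleration has a similar description remains open.

\appendix

\section{Proof of the technical estimates}\label{sec:app}

Assumption \ref{ass} is in force throughout. We use three known facts on
polynomials $\psi$ of degree at most $k$ on an edge $e$ with mean
$\bar\psi$; see \cite[Sections 6 and 7]{bcmp}. The first two are the
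inverse and discrete Sobolev inequalities
\begin{equation}\label{eq:poly}
  |\psi|_e^2\lesssim\delta^{-1}\norm\psi_e^2,\qquad
  \norm{\psi-\bar\psi}_{L^\infty(e)}^2\lesssim L_k|\psi|_e^2 .
\end{equation}
The third is the extension theorem. If $\psi$ vanishes at the endpoints of
$e$, then on a triangle containing $e$ there is a polynomial $u$ of degree
at most $k$, equal to $\psi$ on $e$ and to zero on the other two edges,
with
\begin{equation}\label{eq:ext}
  \norm{\nabla u}^2+h^{-2}\norm u^2\lesssim
  |\psi|_e^2+\int_{-1}^1\frac{\psi(\xi)^2}{1-\xi^2}\,d\xi .
\end{equation}

\begin{lemma}\label{lem:lift}
For every $\lambda\in\Lambda_h$ there is a Lipschitz function $v$ on
$\Omega_i$ with
\[
 \norm{\nabla v}_{\Omega_i}^2+\delta^{-1}\norm{v-\lambda}_{\Gamma_i}^2
 +\sum_{E\subset\Gamma_i}\big(|v|_E^2+\ell^{-1}\norm v_E^2\big)
 +\sum_{e\subset\Gamma_i}|\lambda|_e^2\lesssim D_i[\lambda].
\]
\end{lemma}

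\begin{proof}
Let $u$ minimize $\mathcal A_i(\cdot,\lambda)$. Divide each triangle of
$\Omega_i$ into $k^4$ congruent triangles, of diameter $\simeq\delta$. Let
$v$ be continuous and piecewise linear on this mesh, its value at each
node being the mean of $u$ over one adjacent small triangle. By the scaled
Poincar\'e and trace inequalities, the squared difference of the means on
two small triangles with a common edge is bounded by a constant times
$\norm{\nabla u}^2$ on their union plus $\delta^{-1}\norm{\jump u}^2$ on
that edge. The small triangles around a node are connected through edges.
Summing, and using the same two inequalities again, we get
\[
 \norm{\nabla v}_{\Omega_i}^2+\delta^{-2}\norm{v-u}_{\Omega_i}^2
 +\delta^{-1}\norm{v-u}_{\partial\Omega_i}^2
 \lesssim\norm{\nabla u}_{\Omega_i}^2
 +\delta^{-1}\norm{\jump u}_{\mathcal E_i^0}^2 .
\]
Since $\mu\simeq\delta^{-1}$ and $\eta\le\delta^{-2}$, \eqref{eq:coercive}
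now bounds the first two terms of the claim, and also
$\eta\norm v_{\Omega_i}^2$. The trace theorem on $\Omega_i$ gives
$|v|_E^2\lesssim\norm{\nabla v}_{\Omega_i}^2$ and
\[
 \norm v_E^2\lesssim H\norm{\nabla v}_{\Omega_i}^2
  +H^{-1}\norm v_{\Omega_i}^2
 \le\ell\big(\norm{\nabla v}_{\Omega_i}^2+\eta\norm v_{\Omega_i}^2\big).
\]
For the last sum, write $|\lambda|_e\le|u|_e+|\lambda-u|_e$. Apply the
trace theorem on the adjacent triangle to the first term and
\eqref{eq:poly} to the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:W}]
Take the trace $\lB$ with jump $w$ and $D[\lB]=W[w]$. Apply Lemma
\ref{lem:lift} in each subdomain, and let $\tilde w$ be the jump of the
resulting function $v$. Then
\begin{equation}\label{eq:Wlift}
  \sum_i\norm{\nabla v}_{\Omega_i}^2+\sum_E|\tilde w|_E^2
  +\delta^{-1}\norm{\tilde w-w}_\Gamma^2\lesssim W[w].
\end{equation}
If $c$ is the mean of $\tilde w$ on $I$, then
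$|I|^{-1}\norm{w-c}_I^2\lesssim|\tilde w|_I^2
+\delta^{-1}\norm{\tilde w-w}_I^2$. Summation proves (a).

For (b), go once around the circle $C_x$ with center $z$ and radius $x$.
The jumps of $v$, taken with suitable signs, add up to the integral of its
tangential derivative. Hence
\[
  w_z(x)^2\lesssim x\int_{C_x}|\nabla v|^2
  +\sum_{C_x\cap\Gamma}(\tilde w-w)^2 .
\]
Divide by $x+\delta$, integrate over $0<x<\varrho$, sum over $z$, and use
\eqref{eq:Wlift}.
\end{proof}

\begin{lemma}\label{lem:edge}
For all $\lambda\in\Lambda_h$, and with any $\eta\le H^{-2}$ in $D_i$,
\[
  D_i[\lambda]\lesssim\sum_{e\subset\Gamma_i}
   \big(|\lambda|_e^2+L_k\norm\lambda_{L^\infty(e)}^2\big)
  \qquad\text{and}\qquad
  D_i[\lambda]\lesssim\frac kh\int_{\Gamma_i}\varpi\lambda^2 .
\]
\end{lemma}

\begin{proof}
Fix an edge, put $\xi=\cos\theta$, and write
$\norm\psi_\theta^2:=\int_0^\pi\psi^2\,d\theta
\simeq h^{-1}\int_e\varpi\psi^2$. The function
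\[
  \zeta(\xi):=\frac{1+\xi}2
  \Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^2
\]
is a polynomial of degree $k$ with $\zeta(1)=1$, $\zeta(-1)=0$ and
$0\le\zeta\le\min\{1,\pi^2(k\theta)^{-2}\}$. Hence
$\norm\zeta_e^2\lesssim\delta$ and $\norm\zeta_\theta^2\lesssim1/k$, and
$|\zeta|_e\lesssim1$ by \eqref{eq:poly}. Let
$\psi(\xi):=\lambda(\xi)-\lambda(1)\zeta(\xi)-\lambda(-1)\zeta(-\xi)$.
Extend $\psi$ to the adjacent triangle of $\Omega_i$ by \eqref{eq:ext},
and by zero elsewhere. The sum of these extensions has no jumps in
$\Omega_i$, so \eqref{eq:coercive} gives
\begin{equation}\label{eq:edge}
  D_i[\lambda]\lesssim\sum_{e\subset\Gamma_i}\Big(|\psi|_e^2
  +\int_{-1}^1\frac{\psi^2\,d\xi}{1-\xi^2}
  +\norm\lambda_{L^\infty(e)}^2\Big).
\end{equation}
Markov's inequality yields
$|\psi(\xi)|\lesssim\min\{1,k^2(1-|\xi|)\}\norm\lambda_{L^\infty(e)}$. The
integral in \eqref{eq:edge} is therefore
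$\lesssim L_k\norm\lambda_{L^\infty(e)}^2$. Since
$|\psi|_e\lesssim|\lambda|_e+\norm\lambda_{L^\infty(e)}$, the first
estimate follows.

For the second, note that $\lambda$ is a cosine polynomial of degree $k$
in $\theta$. So $\norm\lambda_{L^\infty(e)}^2\lesssim
k\norm\lambda_\theta^2$, and consequently
$\norm\psi_\theta\lesssim\norm\lambda_\theta$. The inequality
\[
 \frac{\sin\theta\,\sin\theta'}{(\cos\theta-\cos\theta')^2}
 \le\frac1{4\sin^2((\theta-\theta')/2)}
\]
bounds $|\psi|_e$ by the periodic $H^{1/2}$ seminorm in $\theta$, whence
$|\psi|_e^2\lesssim k\norm\psi_\theta^2$. By Hardy's inequality,
\[
  \int_{-1}^1\frac{\psi^2\,d\xi}{1-\xi^2}
  =\int_0^\pi\frac{\psi^2\,d\theta}{\sin\theta}
  \lesssim\norm\psi_\theta\norm{\partial_\theta\psi}_\theta
  \le k\norm\psi_\theta^2 .
\]
Inserting these bounds into \eqref{eq:edge} proves the second estimate.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:equiv}]
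The form $D_i$ increases with $\eta$. We may therefore prove the lower
bounds for $\eta=\tau^{-1}$ and the upper bounds for $\eta=H^{-2}$.

\emph{Lower bounds.}
Lemma \ref{lem:lift} and $\delta\le\ell$ give $Q_\ed\lesssim D_i$. Since
$\varpi\in L^{3/2}(-1,1)$ and $H^{1/2}\subset L^6$, we have
$\int_e\varpi\lambda^2\lesssim\norm\lambda_e^2+h|\lambda|_e^2$, and so
$Q_\pt\lesssim Q_\ed$.

For $Q_r$, let $v$ be as in Lemma \ref{lem:lift} and fix a side $E$. Then
$\sum_j(\bar\lambda_j-\bar v_j)^2\lesssim
h^{-1}\norm{v-\lambda}_E^2\lesssim D_i[\lambda]$, and Jensen's inequality
gives $[v]_{E,b}\lesssim|v|_E$. Hence
$[\lambda]_{E,b}^2\lesssim D_i[\lambda]$ for every $b$. Next, join the
$j$th edge $I_0$ to $E$ by $\lesssim L$ nested intervals $I_l$ whose
lengths at most double. The squared difference of the means of $v$ on
$I_{l-1}$ and $I_l$ is bounded by a constant times the part of $|v|_E^2$
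that comes from $I_{l-1}\times(I_l\setminus I_{l-1})$. These sets are
disjoint, so the Cauchy--Schwarz inequality gives
$\bar v_j^2\lesssim L|v|_E^2+H^{-1}\norm v_E^2$. Therefore
\[
  \mathcal H_E[\lambda]\lesssim L\max_j\bar\lambda_j^2
  \lesssim L(L+\ell/H)\,D_i[\lambda].
\]
As $\Omega_i$ has a bounded number of sides, $Q_r\lesssim D_i$.

\emph{Upper bounds.}
For $Q_\pt$ the claim is the second estimate of Lemma \ref{lem:edge}. The
first estimate and \eqref{eq:poly} give
\[
  D_i[\lambda]\lesssim\sum_e\big(L_k^2|\lambda|_e^2
  +L_kh^{-1}\norm\lambda_e^2\big)\lesssim N_\ed^2\,Q_\ed[\lambda].
\]

For $Q_r$ we may assume that $\lambda$ is supported on one side $E$, with
$n=n_E$ edges. Let $\psi$ be continuous and piecewise linear on $E$, equal
to $\bar\lambda_j$ at the vertex between the edges $j$ and $j+1$, and zero
at the endpoints of $E$ and outside $E$. On the $j$th edge write
$\lambda-\psi=(\lambda-\bar\lambda_j)+(\bar\lambda_j-\psi)$; the second
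part is linear. Lemma \ref{lem:edge} and \eqref{eq:poly} give
\[
  D_i[\lambda-\psi]\lesssim L_k^2\sum_e|\lambda|_e^2
  +L_k[\lambda]_{E,1}^2+L_k(\bar\lambda_1^2+\bar\lambda_n^2),
\]
and the last term is $\lesssim\mathcal H_E[\lambda]$. The function $\psi$
has a continuous piecewise linear extension to $\Omega_i$ whose $H^1$
seminorm is bounded by a constant times the $H^{1/2}(\partial\Omega_i)$
seminorm of $\psi$; see \cite[Chapter 4]{tw}. The extension vanishes on
the other sides of $\Omega_i$, so Friedrichs' inequality controls the term
with $\eta$. Thus
\[
  D_i[\psi]\lesssim|\psi|_E^2+\int_E\frac{\psi^2\,dx}{\dist(x,\partial E)}
  \lesssim[\lambda]_{E,n}^2+\mathcal H_E[\lambda].
\]
Here we used that $|\psi|_E^2$ is bounded by a constant times
$\sum_{j<j'}(\psi_{j'}-\psi_j)^2/(j'-j)^2$, where $\psi_0,\dots,\psi_n$
are the nodal values. Altogether,
\begin{equation}\label{eq:last}
  D_i[\lambda]\lesssim L(L+\ell/H)\,Q_r[\lambda]+[\lambda]_{E,n}^2 .
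\end{equation}

It remains to estimate the last term. Let $b:=\lfloor r/h\rfloor$ and
$\omega(d)^2:=\sum_{j=1}^{n-d}(\bar\lambda_{j+d}-\bar\lambda_j)^2$, so
that $[\lambda]_{E,b}^2=\sum_{d\le b}\omega(d)^2/d^2$. The function
$\omega$ is subadditive. For $2\le d\le b$, averaging
$\omega(d)^2\le2\omega(d')^2+2\omega(d-d')^2$ over $0<d'<d$ gives
$\omega(d)^2\le4b[\lambda]_{E,b}^2$, and this also holds for $d=1$. Any
$d>b$ is a sum of at most $2d/b$ integers in $[1,b]$. For $d>b$ we
therefore have the two bounds
\[
  \frac{\omega(d)^2}{d^2}\le\frac{16}b\,Q_r[\lambda],\qquad
  \frac{\omega(d)^2}{d^2}\le\frac4{d^2}\sum_j\bar\lambda_j^2
  \lesssim\frac{\ell}{hd^2}\,Q_r[\lambda].
\]
Use the first for $d\le\sqrt{b\ell/h}$ and the second for larger $d$. This
gives $[\lambda]_{E,n}^2\lesssim\sqrt{\ell/r}\,Q_r[\lambda]$, and
\eqref{eq:last} becomes $D_i\lesssim N_r^2Q_r$.
\end{proof}

\end{document}
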